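# On the thresholding level of an IHT algorithm for subexponential measurements

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sign-based iterative hard thresholding algorithm of Foucart and Lecué recovers $s$-sparse vectors while keeping on the order of $\sigma^4s$ entries. Here $\sigma^2<\infty$ is the variance of the centered measurement law, scaled to have first absolute moment one. We determine how far this level can be lowered under their hypothesis, a modified restricted isometry constant below $1/8$. For their stepsize and $s\ge2$, we find the order of the smallest admissible level for every such law, and its worst case is $\sigma^4s$. Over all stepsize rules, the worst-case order is $\sigma^2s$. The lower bounds use deterministic matrices, exact measurements, and the usual start at zero. In contrast, $s+K$ entries suffice, with $K$ depending only on the law, once the restricted isometry constant is small enough in terms of the law. This covers i.i.d. subexponential matrices in the optimal regime. For convergence from arbitrary starting points, centered Bernoulli laws require $K\ge\sigma^2-1$.

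*Key words and phrases:* compressive sensing, iterative hard thresholding, modified restricted isometry property, subexponential random variable, lower bound.

*AMS classification:* 65F10, 15A29, 94A12.

This note concerns the recovery of $s$-sparse vectors $x\in\mathbb R^N$ from $y=Ax+e\in\mathbb R^m$ when $A$ is modeled on a law $\mu$ that need not be subgaussian. Throughout, $b$ has independent entries with law $\mu$, and we assume that
$$\mathbb E b_j=0,\qquad \mathbb E|b_j|=1,\qquad \sigma^2:=\mathbb E b_j^2<\infty .$$
The norm $\|z\|_\mu:=\mathbb E|\langle b,z\rangle|$ then satisfies (see [3])
$$\|z\|_2/\sqrt8\le\|z\|_\mu\le\sigma\|z\|_2. \tag{1}$$
The modified restricted isometry constant $\delta_t$ of $A$ is the smallest $\delta\ge0$ such that
$$(1-\delta)\|z\|_\mu\le\|Az\|_1\le(1+\delta)\|z\|_\mu\qquad\text{for all $t$-sparse } z. \tag{2}$$
Suppose that $\mu$ is subexponential and that $mA$ has independent entries with law $\mu$. Foucart and Lai [3] proved that $\delta_t\le\delta$ with probability at least $1-C\exp(-cm)$ when $m\ge Ct\ln(eN/t)$, where $C,c>0$ depend on $\mu$ and $\delta$. On this basis, Foucart and Lecué [4] introduced the scheme
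$$x^{n+1}=H_k\big(x^n+\nu_nA^*\operatorname{sgn}(y-Ax^n)\big) \tag{3}$$
with the stepsize
$$\nu_n=\tau\|y-Ax^n\|_1. \tag{4}$$
The operator $H_k$ keeps $k\le N$ entries of largest modulus, with ties broken arbitrarily, and $\operatorname{sgn}0=0$. Given constants with $\alpha\|\cdot\|_2\le\|\cdot\|_\mu\le\beta\|\cdot\|_2$, they proved stable and robust recovery for $\tau=1/\beta^2$ and $k=\lceil16(\beta/\alpha)^4\rceil s$, provided $\delta_{2k+s}<1/8$. With the constants in (1), this means $\tau=1/\sigma^2$ and $k\asymp\sigma^4s$.

Our question is how much of this inflation of the sparsity is needed. The fourth power reappears in the low-rank extension [5], although the experiments there favor no inflation. For smooth objectives, thresholding above the true sparsity was analyzed in [6]. That analysis was shown to be tight in [8, 2] by means of spurious fixed points, and both papers lower the level by changing the algorithm. A scheme of type (3) with a Euclidean outer norm in (2) is studied in [7]. Here we keep (3) and use the structure of $\|\cdot\|_\mu$ beyond (1), starting with the function
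$$\varphi(t):=\mathbb E|b_1+\dots+b_t|.$$

We say that the scheme *succeeds* with constants $\rho<1$ and $d$ if
$$\|x_S-x^n\|_2\le2\rho^n\|x_S-x^0\|_2+d\|Ax_{\overline S}+e\|_1 \tag{5}$$
for all $x$, $e$, $n$, all index sets $S$ of size $s$, and all $k$-sparse $x^0$. We say that it *fails* if, for some $s$-sparse $x$, with $y=Ax$ and $x^0=0$, an index of $\operatorname{supp}(x)$ is missed by every iterate. The main results are the following three theorems.

**Theorem 1.** Let $\mu$ be any law as above.

(a) Let $k\ge2s$, and let $\beta$ satisfy $\|z\|_\mu\le\beta\|z\|_2$ for all $(2k+s)$-sparse $z$. If $\delta_{2k+s}\le1/8$ and
$$\frac{500\,s}{\varphi(s)\varphi(k)}\le\tau\le\frac1{\beta^2},$$
then (3)-(4) succeeds with $\rho=1-\tau/64$ and an absolute constant $d$.

(b) Let $\delta\in(0,1)$, $k\ge s\ge2$, and $N\ge k+s$. If
$$0<\tau\le\frac{10^{-7}\delta\,s}{\varphi(s)\varphi(k)},$$
then (3)-(4) fails for some matrix with $N$ columns and $\delta_N\le\delta$.

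**Theorem 2.** (a) There is an absolute constant $C$ such that, for every $\mu$, the scheme (3)-(4) with $k\ge C\sigma^2s$ and $\tau=k/(100\varphi(k)^2)$ succeeds whenever $\delta_{2k+s}\le1/8$.

(b) Let $\delta\in(0,1)$ and $k\ge s\ge1$. There are a symmetric, finitely supported law with $\sigma^2\le200\delta^{-3}k/s$, a matrix with $\delta_{2k+s}\le\delta$, and a nonzero $s$-sparse $x$ with the following property. For $y=Ax$, $x^0=0$, and every real sequence $(\nu_n)$, all iterates of (3) vanish on $\operatorname{supp}(x)$.

**Theorem 3.** For every $\mu$ and every $\tau\in(0,1/\sigma^2]$, there are $K\in\mathbb N$, $\delta>0$, $\rho<1$, and $d$, depending only on $\mu$ and $\tau$, such that (3)-(4) succeeds with constants $\rho,d$ whenever $k\ge s+K$ and $\delta_{2k+s}\le\delta$.

**Remark.** These statements relate to [4] as follows.

(i) Applying (1) to the law of $(b_1+\dots+b_t)/\varphi(t)$ gives $\varphi(jt)\ge\sqrt{j/8}\,\varphi(t)$. Fix $s\ge2$ and $0<\tau\le1/\sigma^2$, and set
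$$k_*:=\min\{k\ge s:\ \tau\varphi(s)\varphi(k)\ge s\}.$$
By Theorem 1, the condition $\delta_{2k+s}<1/8$ guarantees success for $k\ge Ck_*$ and allows failure for $s\le k\le k_*/C$, with $C$ absolute. So $k_*$ is the correct order for each individual law.

(ii) The fourth power in [4] is sharp for the stepsize used there. Given $\sigma>1$, take $b_1$ symmetric with $|b_1|=1+\sqrt{\sigma^2-1}\,(\chi-p)/\sqrt{p(1-p)}$, where $\chi$ is Bernoulli with small mean $p$. Its variance is $\sigma^2$, and $|b_1|\to1$ in $L_1$ as $p\to0$. Hence $\varphi(s)\varphi(k)\le2\sqrt{sk}$ for small $p$, and Theorem 1(b) applies with $\tau=1/\sigma^2$ whenever $2\le s\le k\le c\sigma^4s$. Using the best $\beta$ valid on $\mathbb R^N$ does not help, since $\beta^2\ge\sigma^2/2$ for large $N$ by the central limit theorem. Theorem 2 shows that another stepsize lowers the exponent to two and that no rule does better, even one that knows $x$.

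(iii) Theorem 3 and [3] show that, for i.i.d. subexponential matrices with $m\ge C(\mu)s\ln(eN/s)$ and $N\ge3s+2K$, the algorithm of [4] with $\tau=1/\sigma^2$ succeeds with high probability at level $s+K$. Our $K$ is not explicit, and we do not determine its optimal order. The lower bounds concern matrices satisfying (2), not typical random draws.

The proofs use two lemmas. We write $1_T$ for the indicator vector of $T$ and $1_j$ for the $j$th basis vector.

**Lemma 4.** (a) One has $\|z_T\|_\mu\le\|z\|_\mu$, and $\frac{\varphi(t)}t|\sum_{j\in T}z_j|\le\|z\|_\mu$ if $|T|\le t$. In particular, $\varphi(t)$ is nondecreasing and $\varphi(t)/t$ is nonincreasing.

(b) If $|z'|\le|z|$ entrywise, then $\|z'\|_\mu\le2\|z\|_\mu$.

(c) If $z$ is $t$-sparse, then $\|z\|_\mu\le\sqrt{32}\,\varphi(t)\|z\|_2/\sqrt t$.

*Proof.* The first claim is Jensen's inequality. The second follows by averaging $z_T$ over the permutations of $t$ coordinates containing $T$. For (b), $z'$ is a convex combination of vectors $z_T-z_{\overline T}$. By (b) and Khintchine's inequality, $\|z\|_\mu$ lies between $1/\sqrt8$ and $2$ times $\mathbb E(\sum z_j^2b_j^2)^{1/2}$. The last expression is concave and symmetric in $(z_j^2)$. Among $t$-sparse vectors of given $\ell_2$-norm, it is therefore largest at a flat vector, which gives (c). □

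To describe one iteration of (3)-(4), let $T$ be the set of $k$ indices kept, and put $U:=S\cup\operatorname{supp}(x^n)\cup T$, $e':=Ax_{\overline S}+e$, and $\Delta:=\|e'\|_1$. Define
$$u:=x_S-x^n,\qquad u':=x_S-x^{n+1},\qquad g:=(A^*\operatorname{sgn}(Au+e'))_U,\qquad \nu:=\nu_n,$$
$$v:=x^n+\nu g,\qquad z:=u-\nu g=x_S-v,\qquad\theta:=\min_{i\in T}|v_i|,\qquad M:=S\setminus T.$$
Then $x^{n+1}=v_T$, and $|v_j|\le\theta$ outside $T$.

**Lemma 5.** Suppose that $k\ge s$, $\delta_{2k+s}\le\delta\le1$, and $\tau\le1/\beta^2$, with $\beta$ as in Theorem 1(a).

(a) One has $\langle g,w\rangle\le(1+\delta)\|w\|_\mu$ for all $w$, as well as $\|g\|_2\le(1+\delta)\beta$ and $\langle g,u\rangle\ge\|Au+e'\|_1-\Delta$.

(b) The set $T\setminus S$ has $k-s+|M|$ elements, and $|z_i|\ge\theta$ on it. Moreover, $|u'|\le|z|+\theta1_M$ entrywise, so that
$$\|u'\|_2^2\le\|z\|_2^2+2\theta\|z_M\|_1+|M|\theta^2. \tag{6}$$

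(c) If $\Delta\ge\varepsilon\|u\|_\mu$ for some $\varepsilon\in(0,1]$, then $\|u'\|_2\le18\Delta/\varepsilon$.

*Proof.* We have $\langle g,w\rangle\le\|Aw_U\|_1\le(1+\delta)\|w\|_\mu$, and the choice $w=g$ bounds $\|g\|_2$. Writing $Au=(Au+e')-e'$ gives the last part of (a). For (b), note that $z=-v$ outside $S$, while $u'$ equals $z$ on $T$, equals $z+v$ on $M$, and vanishes elsewhere. It follows that $\|u'\|_2\le2\|z\|_2$. Finally, since $\beta\ge1$, the assumption of (c) yields
$$\|z\|_2\le\sqrt8\|u\|_\mu+2\beta\tau(2\|u\|_\mu+\Delta)\le9\Delta/\varepsilon. \qquad\square$$

For the first theorem, we estimate the thresholding loss in (6) in the norm $\|\cdot\|_\mu$. This replaces the Euclidean bound of [9] used in [4].

*Proof of Theorem 1(a).* By Lemma 5(c), it suffices to prove $\|u'\|_2\le\rho\|u\|_2$ when $\Delta<\|u\|_\mu/1000$. In that case, $R:=\|Au+e'\|_1$ lies between $0.874\|u\|_\mu$ and $1.126\|u\|_\mu$. Lemma 5(a) gives
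$$\|z\|_2^2\le\|u\|_2^2-2\tau R(R-\Delta)+\tfrac{81}{64}\tau R^2\le\|u\|_2^2-\tfrac\tau2\|u\|_\mu^2$$
and $\|z\|_\mu\le\|u\|_\mu+\frac98R\le2.27\|u\|_\mu$.

Lemmas 4 and 5(b) give $\|z_M\|_1\le2s\|z\|_\mu/\varphi(s)$ and $\theta\varphi(k-s)\le2\|z\|_\mu$. Since $k-s\ge\max\{s,k/2\}$, the latter implies $|M|\theta\le2s\|z\|_\mu/\varphi(s)$ and $\theta\le4\|z\|_\mu/\varphi(k)$. Hence
$$2\theta\|z_M\|_1+|M|\theta^2\le\frac{24s}{\varphi(s)\varphi(k)}\|z\|_\mu^2\le\frac\tau4\|u\|_\mu^2 .$$
By (6) and (1), we conclude that $\|u'\|_2^2\le(1-\tau/32)\|u\|_2^2$. □

In the converse, one large entry of $x$ hides the other $s-1$ entries while $k-1$ false entries grow. When the hidden entries become visible, the step is too short for them to displace the false ones.

*Proof of Theorem 1(b).* Choose disjoint sets $I,J\subseteq\{2,\dots,N\}$ of sizes $s-1$ and $k-1$. Set
$$\eta:=\frac\delta{1000},\qquad p:=\frac{\varphi(s-1)}{s-1},\qquad q:=\frac{\varphi(k-1)}{k-1}.$$
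Then $q\le p\le1$ and $q\varphi(k-1)\ge1/8$. Since $p\le2\varphi(s)/s$, the hypothesis implies
$$\tau/8\le\tau p\varphi(k-1)<\eta/1000. \tag{7}$$
We shall use only (7) and obtain $\delta_N\le109\eta<\delta$. Both strict inequalities survive a small $L_1$-perturbation of $b_1$, because the associated norms then converge uniformly on the unit sphere of $\mathbb R^N$. We may therefore assume that $\mu$ is finitely supported.

*The matrix.* Let $\xi$ equal $1$ with probability $1-\eta$ and $1-1/\eta$ otherwise, so that $\mathbb E\xi=0$ and $\mathbb E|\xi|\le2$. Let $\zeta$ be uniform on $\{1/Q,2/Q,\dots,1\}$, with $Q$ chosen below, and take $b,\xi,\zeta$ independent. With
$$W:=\frac{\langle b,1_J\rangle}{\varphi(k-1)},\qquad Y(w):=\eta\big(w_1+\xi p\langle 1_I,w\rangle\big),$$
define the random linear forms
$$\begin{aligned}R_1(w)&:=\langle b,w\rangle+Y(w)W+\eta\zeta w_1,\\ R_2(w)&:=100\eta\big(q\langle1_J,w\rangle+Y(w)+\eta\zeta w_1\big),\\ R_3(w)&:=4\eta w_1.\end{aligned}$$
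For each outcome of $(b,\xi,\zeta)$, the matrix $A$ has three rows, namely these forms multiplied by the probability of the outcome. Thus $\|Aw\|_1=\sum_i\mathbb E|R_i(w)|$. Since $\mathbb E|W|=1$, Lemma 4(a) gives
$$\big|\|Aw\|_1-\|w\|_\mu\big|\le(4\eta+101\eta+4\eta)\|w\|_\mu .$$

*The descent direction.* Consider an error vector
$$u=\ell\,1_1+\frac{1_I}{\varphi(s-1)}-h\frac{1_J}{\varphi(k-1)},\qquad\ell\ge-\frac14, \tag{8}$$
and put $P:=\max\{\ell,1\}$. With $V:=\langle b,1_I\rangle/\varphi(s-1)$, we have
$$R_1(u)=\ell b_1+V+(\eta(\ell+\xi)-h)W+\eta\zeta\ell,\qquad R_2(u)=100\eta\big(\eta(\ell+\xi)-h+\eta\zeta\ell\big).$$
In this proof, $g$ denotes the full vector $A^*\operatorname{sgn}(Au)$, with entries $g_j=\sum_i\mathbb E[R_i(1_j)\operatorname{sgn}R_i(u)]$. By symmetry, it takes constant values $g^I$ on $I$ and $g^J$ on $J$. By independence, it vanishes outside $\{1\}\cup I\cup J$. From $\langle g,w\rangle\le2\|w\|_\mu$, we get
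$$|g_1|\le2,\qquad|g^I|\le2p,\qquad|g^J|\le2q. \tag{9}$$
We claim that, for suitable $Q$ and $\ell_*\ge1$,
$$\operatorname{sgn}(\ell)\,g_1\ge\eta\quad\text{if }\ell\ne0, \tag{10}$$
$$g^J\ge98\eta q\ \text{ if }h<\eta P/2,\qquad g^J\le-100\eta q\ \text{ if }h>3\eta P, \tag{11}$$
$$|g^I|<\eta q\quad\text{if }\ell\ge\ell_*. \tag{12}$$

We use the fact that $a\,\mathbb E[X\operatorname{sgn}(Z+aX)]\ge0$ when $X$ is centered and independent of $Z$. With $X=b_1$, it gives $\operatorname{sgn}(\ell)g_1\ge4\eta-2\eta-200\eta^2$, which implies (10). Next,
$$g^J/q=\mathbb E[W\operatorname{sgn}R_1(u)]+100\eta\,\mathbb E\operatorname{sgn}R_2(u).$$
If $h<\eta P/2$, then on $\{\xi=1\}$ both $R_2(u)$ and the coefficient of $W$ in $R_1(u)$ are positive. Hence $g^J/q\ge-\eta+100\eta(1-2\eta)$. If $h>3\eta P$, both quantities are always negative. This proves (11). Finally, for $j\in I$,
$$g^I=\mathbb E[(b_j+\eta p\xi W)\operatorname{sgn}R_1(u)]+100\eta^2p\,\mathbb E[\xi\operatorname{sgn}R_2(u)].$$
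Both expectations would vanish if the terms containing $V$ or $\xi$ were deleted from $R_1(u)$ and $R_2(u)$. These terms are bounded independently of $\ell,h,Q$. Conditioning on $(b,\xi)$ shows that, for $\ell>0$, their deletion changes a sign with probability $O(1/\ell+1/Q)$, uniformly in $h$. This proves (12).

*The trajectory.* Take $x:=\ell_01_1+1_I/\varphi(s-1)$ with $\ell_0:=\ell_*/(\tau\eta)\ge2\ell_*$. We show by induction that $x-x^n$ has the form (8), with
$$-\tfrac14\le\ell\le\ell_0,\qquad0\le h\le4\eta P,\qquad\text{and}\qquad h\ge\min\{\ell_*,\eta P/4\}\ \text{ if }n\ge1. \tag{13}$$
This will finish the proof, since then every $x^n$ vanishes on $I$. The claim holds for $n=0$.

Assume it at step $n$. Then $0<\nu\le6\tau P$. Put $\ell':=\ell-\nu g_1$, $h':=h+\nu\varphi(k-1)g^J$, and $P':=\max\{\ell',1\}$. By (7) and (9),
$$\max\big\{|\ell'-\ell|,\ |h'-h|,\ \nu\varphi(k-1)|g^I|\big\}\le\eta P/10. \tag{14}$$
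Together with (10), this gives $-1/4\le\ell'\le\ell_0$ and $0.9P\le P'\le P$.

The vector to be thresholded equals $\ell_0-\ell'$ at index $1$, $h'/\varphi(k-1)$ on $J$, $\nu g^I$ on $I$, and zero elsewhere. Its entries on $\{1\}\cup J$ exceed $\nu|g^I|$, for the following reasons.

- At index $1$, this follows from (10) and (12) if $\ell\ge\ell_*$. Otherwise, $\ell_0-\ell'\ge\ell_*\ge P$, and (14) applies.
- On $J$, it follows from (14) if $h\ge\eta P/4$. Otherwise, either $n=0$ or $\ell_*\le h<\eta P/4$. In both cases $\ell\ge\ell_*$, and (11)-(12) apply.

So $H_k$ keeps exactly $\{1\}\cup J$, and the new error is (8) with parameters $\ell',h'$.

It remains to bound $h'$. If $h\le3\eta P$, then $h'\le3.1\eta P\le4\eta P'$. If $h>3\eta P$, then (11) and (9) give
$$h'\le h-12\eta\nu\le4\eta(P-2\nu)\le4\eta P'.$$
For the lower bound, if $n=0$, then $\nu\ge\tau\ell_0/2$ and $h'\ge12\eta\nu\ge\ell_*$. If $n\ge1$ and $h<\eta P/2$, then $h'\ge h$ and $P'\le P$. If $h\ge\eta P/2$, then $h'\ge\eta P'/4$ by (14). Thus (13) persists. □

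**Remark.** The example can be given $m=O(\ln N)$ rows, with the other parameters fixed, if only $\delta_{2k+s}\le\delta$ is required. Start from $k+s$ columns and split each $R_1$-row into $n_0$ equal rows. Fill the new columns of these rows with independent samples from the finitely supported law, multiplied by the row weight, and use zeros in the other rows. For $n_0\asymp\ln N$, Hoeffding's inequality and a union bound give a realization in which, within each group of rows, any $2k+s$ new columns have an empirical law as close as desired to the product law. Then $\delta_{2k+s}\le\delta$. The new entries of $g$ are below $\eta q$ in modulus, so they are discarded like those in $I$.

The obstruction for arbitrary stepsizes is different. At every step, at least $k$ unused false indices look better than all the true ones.

*Proof of Theorem 2.* For (a), Lemma 4(c) with $t=3k$ allows $\beta=10\varphi(k)/\sqrt k$, so that $\tau=1/\beta^2$. By (1),
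$$\tau\varphi(s)\varphi(k)\ge\frac{\sqrt{ks}}{100\sqrt8\,\sigma}\ge500s$$
when $C$ is large enough. Theorem 1(a) applies.

For (b), put $N:=2k+s$, $\eta:=4/(\delta\sqrt s)$, and $p:=\delta/(12k)$. Let $b_j:=\xi_j+(\eta/p)\chi_j\xi_j'$, where $\xi_j,\xi_j'$ are uniform signs and $\chi_j$ is Bernoulli with mean $p$, all independent. We postpone the normalization. Define
$$F(w):=\mathbb E|\langle\xi,w\rangle|+\eta\|w\|_1.$$
Then $(1-\delta/4)F(w)\le\mathbb E|\langle b,w\rangle|\le F(w)$. Indeed, the lower bound follows by retaining the events where at most one $\chi_j$ is nonzero, applying Jensen's inequality, and using $(1-p)^N\ge1-\delta/4$.

Fix $S$ of size $s$, and let $A$ have the rows
$$2^{-N}a\ \ (a\in\{\pm1\}^N),\qquad\eta1_j\ \ (j\in S),\qquad\eta\Big(\big(1+\tfrac\delta2\big)1_i+\tfrac\delta{16k}1_S\Big)\ \ (i\notin S).$$
Then $(1-\delta/8)F(w)\le\|Aw\|_1\le(1+\delta/2)F(w)$, so $\delta_N\le\delta$. Dividing $b$ and $A$ by $\mathbb E|b_1|\ge1$ normalizes the law and only rescales the stepsizes. The resulting variance is at most $1+\eta^2/p\le200\delta^{-3}k/s$.

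Let $x:=1_S$, suppose that $x^n$ vanishes on $S$, and put $u:=x-x^n$ and $g:=A^*\operatorname{sgn}(Au)$. The first group of rows contributes $\mathbb E[\xi\operatorname{sgn}\langle\xi,u\rangle]$ to $g$. This vector is constant on $S$, vanishes where $u$ does, and has $\ell_2$-norm at most one by Bessel's inequality. Therefore
$$|g_j|\le1/\sqrt s+\eta(1+\delta/8)=\eta(1+3\delta/8)\qquad\text{for }j\in S.$$
At least $k$ indices $i\notin S$ have $x_i^n=0$, and each of them has $g_i=\eta(1+\delta/2)$. Hence $x^{n+1}$ vanishes on $S$ if $\nu_n\ne0$. The same is clear if $\nu_n=0$. □

For the last theorem, the $K$ spare indices make thresholding almost harmless on the few large coordinates of $u$ and $g$. On the other coordinates, the measurements behave like Gaussian ones. Gaussian comparison for flat vectors was used for sign measurements in [1]. Our Lyapunov function gives extra weight to the entries outside $S$, like the ideal regularizer discussed in [2], but here it appears only in the analysis.

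*Proof of Theorem 3.* Take $\delta:=\varepsilon$ and $K:=\lceil\varepsilon^{-3}\rceil$ for a small $\varepsilon>0$, and use Lemma 5 with $\beta=\sigma$. Set
$$\Phi(w)^2:=\|w\|_2^2+\lambda\|w_{\overline S}\|_2^2,\qquad\lambda:=\tau/1000.$$
Since $\|w\|_2\le\Phi(w)\le2\|w\|_2$, Lemma 5(c) reduces (5) to proving $\Phi(u')\le\rho\Phi(u)$ when $\Delta<\varepsilon\|u\|_\mu$. By homogeneity, assume $\|u\|_2=1$. Below, $o(1)$ denotes a scalar, or a vector measured in $\ell_2$, that tends to zero with $\varepsilon$ at a rate depending only on $\mu$ and $\tau$.

*Large coordinates.* Let $B$ be the set where $|u_j|>\varepsilon$ or $|g_j|>\varepsilon$, and let $L$ be its complement. For small $\varepsilon$, we have $|B|\le5\sigma^2\varepsilon^{-2}\le K$. Moreover, $K\theta^2\le\|z\|_2^2=O(1)$, so $|B|\theta^2=o(1)$. At least $|M|$ elements of $T\setminus S$ lie in $L$, whence $|M|\theta^2\le\|z_{L\setminus S}\|_2^2$. Thus (6) gives
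$$\|u'\|_2^2\le\|z\|_2^2+D+o(1),\qquad D:=2\|z_{L\cap S}\|_2\|z_{L\setminus S}\|_2+\|z_{L\setminus S}\|_2^2\le1.62\|z_L\|_2^2. \tag{15}$$

*Gaussian comparison.* Obtain $\tilde b$ from $b$ by replacing the entries in $L$ with independent $\mathcal N(0,\sigma^2)$ variables, and set $\|w\|_G:=\mathbb E|\langle\tilde b,w\rangle|$. Considering $w_B$ and $w_L$ separately shows that $\|w\|_G\ge\|w\|_2/4$. We also have
$$\|w\|_\mu=\|w\|_G+o(1)\qquad\text{if }\|w\|_2\le1\text{ and }\|w_L\|_\infty\le\sqrt\varepsilon. \tag{16}$$
Indeed, along any sequence of such vectors with $\varepsilon\to0$ and $\|w_L\|_2$ convergent, the Lindeberg–Feller theorem gives $\langle b,w_L\rangle$ and $\langle\tilde b,w_L\rangle$ the same limit law. Their second moments are bounded, so their Wasserstein-1 distance tends to zero. That distance bounds the difference in (16).

We deduce that $\langle g,w\rangle\le(1+o(1))\|w\|_G$ for every unit vector $w$. If $\|g_L\|_2\ge\sqrt\varepsilon$, replace $w_L$ by $\|w_L\|_2\,g_L/\|g_L\|_2$. This preserves $\|w\|_G$, does not decrease $\langle g,w\rangle$, and allows us to combine Lemma 5(a) with (16). If $\|g_L\|_2<\sqrt\varepsilon$, use $\langle g,w\rangle\le(1+\varepsilon)\|w_B\|_\mu+\sqrt\varepsilon$ and $\|w_B\|_\mu\le\|w\|_G$.

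By the Hahn–Banach theorem in $L_1$, there is therefore a random variable $\psi$ with $|\psi|\le1$ such that
$$\bar g:=\mathbb E[\psi\tilde b]=g+o(1).$$
Put $Z:=\langle\tilde b,u\rangle$, $a:=\mathbb E|Z|\in[1/4,\sigma]$, and $\omega:=\tau a^2\in[\tau/16,1]$. By (16) and Lemma 5(a),
$$\nu=\tau a+o(1),\qquad\langle\bar g,u\rangle=\mathbb E[\psi Z]=a+o(1). \tag{17}$$

Testing $\langle\bar g,w\rangle\le\|w\|_G$ with $w=\bar g$ and $w=\bar g_L$ gives $\|\bar g\|_2\le\sigma$ and $\|\bar g_L\|_2^2\le2\sigma^2/\pi$. We need a slightly better joint bound. If $\bar g_L\ne0$, the variable $|\langle\tilde b,\bar g\rangle|$ has density at most $\sqrt{2/\pi}/(\sigma\|\bar g_L\|_2)$. A variable with density at most $f_0$ has variance at least $1/(12f_0^2)$. Hence, in all cases,
$$\|\bar g\|_2^4\le\|\bar g\|_G^2\le\sigma^2\|\bar g\|_2^2-\tfrac\pi{24}\sigma^2\|\bar g_L\|_2^2 .$$
It follows that $\|\bar g\|_2^2\le\sigma^2-\frac\pi{24}\|\bar g_L\|_2^2$, and so
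$$\|\bar g\|_2^2+1.62\|\bar g_L\|_2^2\le\Big(1+\big(1.62-\tfrac\pi{24}\big)\tfrac2\pi\Big)\sigma^2\le1.95\sigma^2. \tag{18}$$
From (17), we also obtain
$$\|z\|_2^2=1-2\omega+\tau\omega\|\bar g\|_2^2+o(1)\le1-\omega+o(1). \tag{19}$$

*Small coordinates.* Let $r:=\|u_L\|_2$ and $r_0:=\tau a\sigma\sqrt{2/\pi}$. Then $r_0\ge\tau/6$, $r_0^2\le2\omega/\pi$, and $\tau a\|\bar g_L\|_2\le r_0$.

Suppose that $r\ge r_0/100$. Then $Z$ has a density $f_Z$ bounded in terms of $\mu$ and $\tau$. By (17), $\mathbb E\big[|Z|\,|\psi-\operatorname{sgn}Z|\big]=o(1)$. Splitting according to whether $|Z|$ is small gives $\mathbb E|\psi-\operatorname{sgn}Z|^2=o(1)$. By Bessel's inequality,
$$\bar g=g^\circ+o(1),\qquad g^\circ:=\mathbb E[\tilde b\operatorname{sgn}Z]. \tag{20}$$
Gaussian integration by parts gives $g^\circ_L=2\sigma^2f_Z(0)u_L$. Thus
$$\nu g_L=tu_L+o(1),\qquad z_L=(1-t)u_L+o(1),\qquad t:=\frac{r_0}r\,\mathbb E\exp\Big(-\frac{\langle b,u_B\rangle^2}{2\sigma^2r^2}\Big). \tag{21}$$
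Jensen's inequality yields $t\ge r_0\exp(-1/(2r^2))\ge t_0$, where $t_0>0$ depends only on $\tau$. We now distinguish three cases.

*Case 1: either $r<r_0/100$, or $r\ge r_0/100$ and $t\ge1$.* In both situations, $\|z_L\|_2\le\tau a\|\bar g_L\|_2+r_0/100+o(1)$. Therefore $\|z_L\|_2^2\le\tau\omega\|\bar g_L\|_2^2+0.013\,\omega+o(1)$. Combining (15), (18), and (19) gives
$$\|u'\|_2^2\le1-2\omega+1.95\,\omega+0.022\,\omega+o(1)\le1-\omega/50+o(1).$$

*Case 2: $r\ge r_0/100$, $t<1$, and either $r\le r_0/2$ or $\|u_{L\setminus S}\|_2\le\omega/6$.* By (21), either alternative gives $D\le\omega/2+o(1)$. So (15) and (19) yield $\|u'\|_2^2\le1-\omega/2+o(1)$.

In both cases, $\omega/50\ge\tau/800$ shows that $\|u'\|_2^2\le1-\lambda$ for small $\varepsilon$. Hence $\Phi(u')^2\le(1-\lambda^2)\Phi(u)^2$.

*Case 3: $r>r_0/2$, $t<1$, and $\|u_{L\setminus S}\|_2>\omega/6$.* We show that the error grows by at most $o(1)$, while its part outside $S$ shrinks by a definite amount.

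For $I\subseteq B$, consider the convex function $F(w):=\|w+u_{\overline I}\|_G$ on $\mathbb R^I$. It satisfies $\nabla F(0)=0$ and $\nabla F(u_I)=g_I^\circ$. If $f$ is the density of $\mathcal N(0,\sigma^2r^2)$, its Hessian is
$$2\,\mathbb E\big[f(\langle b,w+u_{B\setminus I}\rangle)\,b_Ib_I^*\big].$$
The eigenvalues of this matrix lie between $0$ and $\sigma\sqrt{2/\pi}/r<2/(\tau a)$. Thus $w\mapsto w-\tau a\nabla F(w)$ is nonexpansive and fixes zero. By (20),
$$\|z_I\|_2\le\|u_I\|_2+o(1)\qquad\text{for all }I\subseteq B. \tag{22}$$
In particular, $\|u'_B\|_2\le\|z_B\|_2+\theta\sqrt{|B|}\le\|u_B\|_2+o(1)$.

Next, let $T_0:=\operatorname{supp}(x^n)$. We have $|T_0\setminus T|\le|T\setminus T_0|$, with $|v_j|\le\theta$ on the first set and $|v_j|\ge\theta$ on the second. At most $|B|$ elements of the second set lie outside $L$. Hence
$$\|v_{L\setminus T}\|_2^2\le\|v_{L\setminus T_0}\|_2^2+|B|\theta^2\le\|\nu g_L\|_2^2+o(1).$$
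Since $u'=z+v_{\overline T}$, (21) gives $\|u'_L\|_2\le(1-t)r+tr+o(1)$. Altogether, $\|u'\|_2^2\le1+o(1)$.

Finally, Lemma 5(b), (21), and (22) with $I=B\setminus S$ give
$$\|u'_{\overline S}\|_2^2\le\|z_{\overline S}\|_2^2\le\|u_{\overline S}\|_2^2-t\|u_{L\setminus S}\|_2^2+o(1).$$
Therefore $\Phi(u')^2\le\Phi(u)^2-\lambda t_0(\tau/96)^2+o(1)$. As $\Phi(u)^2\le2$, a sufficiently small $\varepsilon$ gives a contraction factor $\rho<1$ valid in all three cases. □

**Remark.** The additive constant in Theorem 3 cannot be dropped, even when $\delta_N=0$. Let $b_j=(\chi_j-p)/(2p(1-p))$, with $\chi_j$ Bernoulli of mean $p$, so that $\sigma^2=1/(4p(1-p))$. Let the rows of $A$ be the possible values of $b$ multiplied by their probabilities. Suppose that $N>k\ge s$ and $k-s+1<1/\tau$. Choose disjoint sets $S\ni1$ and $J$ of sizes $s$ and $k-s+1$, and a number $\theta\in(\tau,1/|J|)$. Take
$$x=1_S,\qquad x^0=1_{S\setminus\{1\}}+\theta1_J.$$
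Then $\langle b,x-x^0\rangle$ is a positive multiple of $\chi_1-\theta\sum_{i\in J}\chi_i-p(1-\theta|J|)$, which always has the sign of $b_1$. For $y=Ax$, it follows that $A^*\operatorname{sgn}(y-Ax^0)=1_1$ and $\|y-Ax^0\|_1=1$. Hence $x^1=H_k(x^0+\tau1_1)=x^0$. For these laws, (5) therefore requires $K\ge1/\tau-1\ge\sigma^2-1$. Unlike Theorems 1(b) and 2(b), this example uses a nonzero starting point.
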